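# Sharp enhanced convergence rates of Tikhonov regularization in Banach spaces for general residual terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For residual terms $\frac1p\|F(x)-y^\delta\|^p$ with $p\ge1$, Neubauer, Hein, Hofmann, Kindermann, and Tautenhahn proved the Bregman rate $\mathcal O(\delta^{rs/(r+s-1)})$, where $r$ and $s$ are smoothness exponents of the penalty and of the data space. They left the range $0<p<1$ open. We treat nondecreasing, possibly nonconvex functions of the residual norm and arbitrary Banach data spaces. Under weaker source and nonlinearity conditions, together with a localization condition, we bound the error explicitly in terms of $r$, the modulus of smoothness, and a convexity defect of the residual function. The bound is attained by a discrepancy rule that uses $r$ but not the source element, even for $p=1$. For every data space of dimension at least two, we prove a lower bound of the same form for the worst case over the problem class, valid for all parameter choices. In particular, $s$-smoothness is necessary for the above rate to hold uniformly. For $0<p<1$ the exact worst case rate is $\delta^p$. For penalties with a doubling property, no better Hölder rate is possible for any individual linear ill-posed problem whose solution satisfies the basic source condition and does not minimize the penalty.

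## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a possibly nonlinear operator between Banach spaces. We want to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data satisfying $\|y^\delta-y\|\le\delta$. The approximations are global minimizers $x_\alpha^\delta$ of

$$\mathcal T_\alpha^\delta(x):=f(\|F(x)-y^\delta\|)+\alpha R(x),\qquad\alpha>0, \tag{1.2}$$

where $R$ is convex and $f$ is nondecreasing. Errors are measured in the Bregman distance $D_R$.

Rates up to $\mathcal O(\delta)$ follow by comparing $x_\alpha^\delta$ with $x^\dagger$ (see [2, 8]). Faster, so-called *enhanced* rates can be obtained by comparing with a shifted element, an idea found in [11] and developed for Banach spaces in [7, 15]. For $f(t)=t^p/p$, $1\le p<\infty$, it was shown in [16, Theorem 3.3] that

$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\big(\delta^{\frac{rs}{r+s-1}}\big) \tag{1.3}$$

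if $Y$ is $s$-smooth and the source and nonlinearity conditions recalled in Lemma 2.1 hold. For $p=1$ that theorem also needs a localization condition, and $\alpha$ has to be the reciprocal of the norm of the unknown source element.

For linear operators, Grasmair [6] later derived enhanced rates from a dual variational inequality. This approach was continued for Bregman iteration in [18] and for other convex data terms in [13]. A converse result for the low rates is given in [4], and saturation in Hilbert spaces is treated in [14]. For $0<p<1$, Geissler and Hofmann [5] obtained the rates $\mathcal O(\delta^\kappa)$, $\kappa<p$, and suggested that $p$ acts as a qualification. Whether $\mathcal O(\delta)$ or (1.3) can be reached for such $p$ was posed as an open problem in [16, Section 4.1].

In this paper we show that the influence of $f$ and $Y$ is described by

$$\Theta(\delta):=\inf_{\delta\le t\le T}\big\{\gamma_f(t)+t^r+t\,\rho_Y(\delta/t)\big\}. \tag{1.4}$$

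Here $\rho_Y$ is the modulus of smoothness of $Y$, $T$ is a localization radius, and $\gamma_f(t)$ is the horizontal distance from the point $(t,f(t))$ to the convex envelope of $f$ on $[0,T]$.

Under the assumptions of Section 2, Theorem 3.2 gives the rate $\mathcal O(\Theta(4\delta))$. It contains [16, Theorem 3.3] and the Hölder rates of [6], and it provides a parameter choice that does not involve the source element. Theorem 3.3 shows that, if $\dim Y\ge2$, no parameter choice has a worst case error below $c\,\Theta(\delta/8)$ on the problem class. In Section 4 we derive necessary and sufficient conditions for (1.3) to hold uniformly, and we answer the question from [16] in the negative.

## 2. Preliminaries

We fix $T>0$ and $r>1$ and use the following assumptions.

**(H1)** $X$ and $Y$ are real Banach spaces, $R:X\to[0,\infty]$ is convex, and $x^\dagger\in\mathcal D:=\mathcal D(F)\cap\mathcal D(R)$ solves (1.1). An element $dR(x^\dagger)\in\partial R(x^\dagger)$ is fixed, and
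$$D_R(x,x^\dagger):=R(x)-R(x^\dagger)-\langle dR(x^\dagger),x-x^\dagger\rangle .$$

**(H2)** $f:[0,\infty)\to[0,\infty]$ is nondecreasing and lower semi-continuous, $f(t)\to f(0)=0$ as $t\to0$, and $0<f<\infty$ on $(0,T]$.

**(H3)** The functional (1.2) has a minimizer in $\mathcal D$ for all $\alpha>0$ and all data under consideration.

**(H4)** There are $w\in Y^*$ with $\omega:=\|w\|>0$ and constants $\beta>0$, $\rho_F>T$ such that
$$\beta D_R(x,x^\dagger)\le R(x)-R(x^\dagger)-\langle w,F(x)-y\rangle$$
for all $x\in\mathcal D$ with $R(x)\le R(x^\dagger)+\rho_F$ and $\|F(x)-y\|\le\rho_F$.

**(H5)** There are $c_0,\bar\kappa>0$ such that for every $0<\kappa\le\bar\kappa$ some $z_\kappa\in\mathcal D$ satisfies
$$\|F(z_\kappa)-y\|\le\kappa,\qquad R(z_\kappa)\le R(x^\dagger)-\omega\kappa+c_0\kappa^r .$$

**(H6)** At least one of the following holds:

- (a) $f=\infty$ on $(T,\infty)$;
- (b) $\liminf_{t\to0}f(t)/t=0$;
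- (c) $R(x^\dagger)<\omega T$.

Assumption (H3) takes the place of the usual weak closedness and compactness conditions (see [5, 16]). Assumption (H4) is a variational inequality in the spirit of [8, 9]. Describing smoothness by the decrease of the penalty as a function of the residual, as in (H5), was proposed for the low rates in [10].

Assumption (H6) excludes minimizers far from the solution. Case (a) means that the minimization is restricted to residuals of size at most $T$. Case (b) covers $p>1$. Case (c) corresponds to condition (3.2) of [16], which is imposed there for $p=1$ and reads $R(x^\dagger)<\omega\rho_F$.

We first check that the hypotheses of [16, Theorem 3.3] imply (H4) and (H5). The Banach space adjoint of $A$ is denoted by $A^\#$.

**Lemma 2.1.** *Let (H1) hold and let $F$ have the Gâteaux derivative $A$ at $x^\dagger$. Assume the strong source condition*

$$dR(x^\dagger)=A^\#w\ne0,\qquad\langle w,Av\rangle=\|w\|^2=\|Av\|^2, \tag{2.1}$$

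*where $x^\dagger-\theta v\in\mathcal D$ for small $\theta>0$. Assume further that $D_R(x,x^\dagger)\le c_r\|x-x^\dagger\|^r$ for $x\in\mathcal D$ near $x^\dagger$, and that*

$$\|F(x)-y-A(x-x^\dagger)\|\le c_FD_R(x,x^\dagger),\qquad c_F\|w\|<1, \tag{2.2}$$

*for all $x$ as in (H4), with some $\rho_F>T$. Then (H4) and (H5) hold.*

*Proof.* Since $R(x)-R(x^\dagger)=D_R(x,x^\dagger)+\langle w,A(x-x^\dagger)\rangle$, condition (2.2) gives (H4) with $\beta=1-c_F\omega$.

Let $z=x^\dagger-\theta v/\omega$ with small $\theta>0$, and put $c_1=c_r(\|v\|/\omega)^r$. Then $D_R(z,x^\dagger)\le c_1\theta^r$ and
$$R(z)\le R(x^\dagger)-\omega\theta+c_1\theta^r\le R(x^\dagger).$$
As $F(z)\to y$ for $\theta\to0$, we may apply (2.2) and obtain $\|F(z)-y\|\le\theta+c_Fc_1\theta^r$. The choice $\theta=\kappa-c_Fc_1\kappa^r$ yields (H5) with $c_0=(1+c_F\omega)c_1$. ∎

Assumption (H5) also covers smoothness below (2.1). Let $F=A$ be bounded and linear, and let $dR(x^\dagger)=A^\#w\neq0$, so that (H4) holds with $\beta=1$. Put
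$$D^*(w'):=R^*(A^\#w')+R(x^\dagger)-\langle w',y\rangle\ge0 .$$
The Hölder form of the dual variational inequality, as used in the proof of [6, Theorem 4.4], is
$$\langle w-w',u\rangle\le c\,D^*(w')^{1-1/r}\qquad\text{for all }w'\in Y^*,$$
where $\|u\|=1$ and $\langle w,u\rangle=\omega$. Since $\omega-\|w'\|\le\langle w-w',u\rangle$, Fenchel duality gives
$$\inf_{\|Ax-y\|\le\kappa}R(x)=R(x^\dagger)+\sup_{w'}\{-\kappa\|w'\|-D^*(w')\}\le R(x^\dagger)-\omega\kappa+(c\kappa)^r .$$
Hence (H5) holds in this situation, too.

The modulus of smoothness
$$\rho_Y(\sigma):=\tfrac12\sup\{\|u+\eta\|+\|u-\eta\|-2:\ \|u\|=1,\ \|\eta\|\le\sigma\}$$
is convex and continuous, and $0\le\rho_Y(\sigma)\le\sigma$. In particular,

$$t\mapsto t\,\rho_Y(\delta/t)\quad\text{is nonincreasing.} \tag{2.3}$$

The space $Y$ is called uniformly smooth if $\rho_Y(\sigma)=o(\sigma)$ as $\sigma\to0$, and $s$-smooth if $\rho_Y(\sigma)\le c_s\sigma^s$. If $\dim Y\ge2$, then Nordlander's theorem (see [12, Section 1.e]) gives

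$$\rho_Y(\sigma)\ge\sqrt{1+\sigma^2}-1\ge\sigma^2/3,\qquad0\le\sigma\le1. \tag{2.4}$$

Next we define $\gamma_f$. We call $(t,\gamma,\lambda)$ with $0<t\le T$, $\gamma\ge0$, $\lambda>0$ a *support triple* if

$$f(\tau)\ge f(t)+\lambda(\tau-t-\gamma)\qquad\text{for all }\tau\in[0,T]. \tag{2.5}$$

The *convexity defect* $\gamma_f(t)$ is the infimum of all $\gamma$ occurring in such triples.

For $0<\varepsilon\le T$ and $\lambda=f(\varepsilon)/T$ we have $f(\tau)\ge\lambda(\tau-\varepsilon)$ on $[0,T]$. Therefore $\gamma_f(t)\le\varepsilon+f(t)/\lambda$, which shows that $\gamma_f(t)\to0$ as $t\to0$. Consequently,

$$0<\Theta(\delta)\le\gamma_f(\delta)+\delta^r+\delta\to0\qquad\text{as }\delta\to0 . \tag{2.6}$$

For given data we write
$$\xi:=y^\delta-y,\qquad\tau(x):=\|F(x)-y^\delta\|,\qquad U(t):=t^r+t\,\rho_Y(4\delta/t).$$
In the proofs of the upper bounds we decrease $\bar\kappa$, if necessary, so that

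$$\bar\kappa\le T/2,\qquad c_0\bar\kappa^{r-1}\le\omega/2 . \tag{2.7}$$

The next lemma transfers (H5) to noisy data. It is the only step of the upper bound that uses the geometry of $Y$.

**Lemma 2.2.** *Let (H1), (H4), and (H5) hold. There is a constant $C_0\ge\omega$ such that for every $t\ge4\delta$ some $z\in\mathcal D$ satisfies*
$$\tau(z)\le t,\qquad R(z)\le R(x^\dagger)+\langle w,\xi\rangle-\omega t+C_0U(t).$$

*Proof.* Set
$$L:=\max\{1,\,2^rc_0/\omega,\,(2/\bar\kappa)^{r-1}\},\qquad d:=LU(t),\qquad C_0:=5\omega L .$$
If $d>t/4$, we take $z=x^\dagger$, because $\omega t-\langle w,\xi\rangle\le\frac54\omega t\le5\omega d$.

Let $d\le t/4$. Then $t\le\bar\kappa/2$, and
$$\kappa:=t-\omega^{-1}\langle w,\xi\rangle-d\in[t/2,\,2t].$$
We take $z=z_\kappa$ and put $g:=F(z)-y$. By (2.7), assumption (H4) applies to $z$, so
$$\langle w,g\rangle\le R(z)-R(x^\dagger)\le-\omega\kappa+c_0\kappa^r .$$
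It follows that $t/4\le\kappa/2\le\|g\|\le\kappa$ and
$$\|g+\xi\|\ge\kappa-\omega^{-1}c_0\kappa^r-\omega^{-1}\langle w,\xi\rangle .$$
The definition of $\rho_Y$ and (2.3) give
$$\|g-\xi\|+\|g+\xi\|\le2\|g\|+2\|g\|\rho_Y(\delta/\|g\|)\le2\kappa+\tfrac t2\rho_Y(4\delta/t).$$
Combining the last two estimates, we find
$$\tau(z)=\|g-\xi\|\le\kappa+\omega^{-1}\langle w,\xi\rangle+\omega^{-1}c_0\kappa^r+\tfrac t2\rho_Y(4\delta/t)\le t-d+LU(t)=t .$$
Finally, $R(z)-R(x^\dagger)\le-\omega\kappa+c_0\kappa^r\le\langle w,\xi\rangle-\omega t+2\omega d$. ∎

## 3. Convergence rates

We estimate the error through the quantity
$$G(x):=R(x)-R(x^\dagger)-\langle w,\xi\rangle+\omega\,\tau(x).$$
Let $\delta\le\rho_F-T$ and $\omega\delta\le\rho_F/2$. Then

$$G(x)\ge\min\{\beta D_R(x,x^\dagger),\,\rho_F/2\}\ge0\qquad\text{for }x\in\mathcal D\text{ with }\tau(x)\le T. \tag{3.1}$$

Indeed, if $R(x)\le R(x^\dagger)+\rho_F$, this follows from (H4) and $F(x)-y=(F(x)-y^\delta)+\xi$. Otherwise $G(x)\ge\rho_F-\omega\delta$.

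In the next two statements, $(t,\gamma,\lambda)$ is a support triple and $B$ is a number with

$$t\ge4\delta,\qquad B\ge\gamma+t^r+t\,\rho_Y(4\delta/t). \tag{3.2}$$

We put $\hat t:=t+\gamma$. If $B$ is small, then so are $\hat t$ and $\delta$.

**Lemma 3.1.** *Let (H1)–(H6) and (3.2) hold with $B$ sufficiently small. Let $x$ minimize (1.2), and put $\tau:=\tau(x)$.*

*(i) If $\alpha\le\lambda/\omega$, then $\tau\le T$.*

*(ii) If $\tau\le T$, then $0\le G(x)\le C_0B+(\lambda/\alpha-\omega)(\hat t-\tau)$.*

*(iii) If $4\delta\le\tau\le T$, then $G(x)\le C_0U(\tau)$.*

*Proof.* (i) Suppose that $\tau>T$. Comparison with $x^\dagger$ gives

$$f(T)\le f(\tau)\le f(t)+\lambda R(x^\dagger)/\omega<\infty . \tag{3.3}$$

This is impossible in case (a) of (H6).

In case (b), fix $\tau_0\in(0,T]$ such that
$$f(\tau_0)\Big(1+\frac{2R(x^\dagger)}{\omega\tau_0}\Big)<f(T).$$
If $\hat t\le\tau_0/2$, then $f(t)\le f(\tau_0)$, and (2.5) gives $\lambda\le2f(\tau_0)/\tau_0$. This contradicts (3.3).

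In case (c), (2.5) and (3.3) yield $T-\hat t\le R(x^\dagger)/\omega$, which fails for small $\hat t$.

(ii) With $z$ from Lemma 2.2, we obtain from (2.5) and the minimality of $x$ that
$$f(t)+\lambda(\tau-\hat t)+\alpha R(x)\le f(\tau)+\alpha R(x)\le f(t)+\alpha R(z).$$
Therefore
$$G(x)\le C_0U(t)+\omega(\tau-t)+\tfrac\lambda\alpha(\hat t-\tau)=C_0U(t)+\omega\gamma+\big(\tfrac\lambda\alpha-\omega\big)(\hat t-\tau).$$
Now use $\omega\le C_0$ and (3.1).

(iii) Apply Lemma 2.2 with $\tau$ in place of $t$. Since $f(\tau(z))\le f(\tau)<\infty$, minimality gives $R(x)\le R(z)$, and the assertion follows. ∎

We can now prove the upper bound.

**Theorem 3.2.** *Let (H1)–(H6) hold. There are constants $C,\varepsilon_0>0$ such that, whenever (3.2) holds with $B\le\varepsilon_0$, the estimate*
$$D_R(x_\alpha^\delta,x^\dagger)\le CB$$
*is valid for both of the following parameter choices.*

*(i) (A priori choice.) $x_\alpha^\delta$ is any minimizer for a parameter satisfying*
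$$\frac{\lambda}{\omega+B/\hat t}\le\alpha\le\frac\lambda\omega .$$

*(ii) (A posteriori choice.) Let $1<q\le\min\{2,\,1+B/\hat t\}$. For $k\in\mathbb Z$ let $x_k$ be any minimizer for $\alpha_k=q^k$. Take $x_\alpha^\delta=x_k$, where $k$ is any index with*

$$\|F(x_k)-y^\delta\|\le2\hat t<\|F(x_{k+1})-y^\delta\| . \tag{3.4}$$

*Such an index exists.*

*In particular, choosing the triple and $B$ such that $B\le2\Theta(4\delta)$ gives*

$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\big(\Theta(4\delta)\big)\qquad\text{as }\delta\to0 . \tag{3.5}$$

*The constants depend only on $f$, $T$, $r$, the constants in (H4) and (H5), and an upper bound for $R(x^\dagger)$. If (H6)(c) is used, this bound has to be smaller than $\omega T$.*

*Proof.* We take $\varepsilon_0$ so small that (3.1) and Lemma 3.1 apply and $\hat t\le\min\{1,\bar\kappa/12\}$. It suffices to prove $\tau(x_\alpha^\delta)\le T$ and $G(x_\alpha^\delta)\le C'B$. If $C'\varepsilon_0<\rho_F/2$, then (3.1) gives the assertion with $C=C'/\beta$.

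In case (i) we have $0\le\lambda/\alpha-\omega\le B/\hat t$. Parts (i) and (ii) of Lemma 3.1 give $\tau(x_\alpha^\delta)\le T$ and $G(x_\alpha^\delta)\le(C_0+1)B$.

In case (ii) put $\mu_k:=\lambda/\alpha_k$. We claim that

$$\tau(x_k)>2\hat t\quad\Longrightarrow\quad\mu_k\le\omega+C_0B/\hat t . \tag{3.6}$$

This is trivial if $\mu_k<\omega$. If $\mu_k\ge\omega$, then parts (i) and (ii) of Lemma 3.1 give $0\le C_0B-(\mu_k-\omega)\hat t$, which proves the claim.

By (3.6), we have $\tau(x_k)\le2\hat t$ for all sufficiently negative $k$. On the other hand, if $\tau(x_k)\le2\hat t$, then (3.1) implies
$$R(x_k)\ge R(x^\dagger)-3\omega\hat t\ge R(x^\dagger)-\omega\bar\kappa/4 .$$
By (2.7), $\tau(z_{\bar\kappa})\le T$ and $R(z_{\bar\kappa})\le R(x^\dagger)-\omega\bar\kappa/2$. Comparison with $z_{\bar\kappa}$ therefore gives $\alpha_k\le4f(T)/(\omega\bar\kappa)$. Thus $\tau(x_k)>2\hat t$ for all large $k$, and an index with (3.4) exists.

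Let $k$ be any such index. Applying (3.6) to $k+1$, we get
$$(\mu_k-\omega)\hat t=(q\mu_{k+1}-\omega)\hat t\le(q-1)\omega\hat t+qC_0B\le3C_0B .$$
If $\tau(x_k)\le\hat t$, then Lemma 3.1(ii) gives $G(x_k)\le4C_0B$. If $\hat t<\tau(x_k)\le2\hat t$, then Lemma 3.1(iii) and (2.3) give
$$G(x_k)\le C_0\big((2\hat t)^r+t\rho_Y(4\delta/t)\big)\le4^rC_0B ,$$
where we used $(2\hat t)^r\le4^r\max\{t,\gamma\}^r\le4^r(t^r+\gamma)$.

Finally, (3.5) follows from (1.4) and (2.6). ∎

Theorem 3.3 of [16] is a special case of part (i). For $f(t)=t^p/p$ with $p\ge1$, the triples $(t,0,t^{p-1})$ are support triples. If $Y$ is $s$-smooth and $t\sim\delta^{s/(r+s-1)}$, we may take $B\sim\delta^{rs/(r+s-1)}$. The choice $\alpha=t^{p-1}/\omega$ then covers both parameter choices of [16].

We now show that the function $\Theta$ cannot be improved, whatever $f$ and $Y$ are.

**Theorem 3.3.** *Let $Y$ be a real Banach space with $\dim Y\ge2$, and let $f$ satisfy (H2). For every sufficiently small $\delta>0$ there are a problem with data space $Y$ and data with $\|y^\delta-y\|=\delta$ having the following properties.*

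*(i) $F=A$ is linear and injective, $\|A\|\le2$, and $R(x^\dagger)=T$. The hypotheses of Lemma 2.1 hold with $\|w\|=\|v\|=c_r=1$ and $c_F=0$. Assumptions (H3)–(H5) hold with $\beta=c_0=1$, $\bar\kappa=T$, and arbitrary $\rho_F$.*

*(ii) For every $\alpha>0$, every minimizer of (1.2) satisfies*
$$D_R(x_\alpha^\delta,x^\dagger)\ge c\,\Theta(\delta/8),$$
*where $c>0$ depends only on $r$.*

*Proof.* Put
$$M:=2^r+2,\qquad m:=\frac{\Theta(\delta/8)}{2r+2^r+M+1},\qquad b:=m^{1/r},\qquad\sigma:=rb^{r-1},$$
and $\nu(t):=t\rho_Y(\delta/(8t))$. By (2.4),
$$\Theta(\delta)\ge\inf_{t>0}\Big\{t^r+\frac{\delta^2}{3t}\Big\}\ge\tfrac13\delta^{\frac{2r}{r+1}} .$$
Since $2r/(r+1)<r$, this estimate and (2.6) show that for small $\delta$

$$\tfrac32\delta\le b,\qquad2b\le T,\qquad\sigma\le\tfrac12 . \tag{3.7}$$

*Step 1: choice of the noise.* We choose $u,\xi\in Y$ and $j\in Y^*$ with

$$\|u\|=\|j\|=\langle j,u\rangle=1,\qquad\langle j,\xi\rangle=0,\qquad\|\xi\|=\delta . \tag{3.8}$$

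If $\nu<Mm$ on $[\delta/4,2b]$, any such choice will do. Otherwise let $a$ be the largest number in this interval with $\nu(a)\ge Mm$. We claim that (3.8) can then be arranged together with

$$\|x_1u-\theta\xi\|-x_1\ge Mm\qquad\text{for all }x_1\le a,\ \theta\ge\tfrac12 . \tag{3.9}$$

By the definition of $\rho_Y$, there are $u,\eta$ with $\|u\|=1$, $\|\eta\|\le\delta/8$, and
$$\|au+\eta\|+\|au-\eta\|-2a\ge\nu(a).$$
Let $j$ be a norming functional of $u$, and put $N(g):=\|g\|-\langle j,g\rangle$. The left-hand side above equals $N(au+\eta)+N(au-\eta)$. After changing the sign of $\eta$ if necessary, we have $N(au-\eta)\ge\nu(a)/2$.

Put $\zeta:=\eta-\langle j,\eta\rangle u$, so that $\langle j,\zeta\rangle=0$ and $\|\zeta\|\le\delta/4$. Consider
$$n(x_1,\theta):=N(x_1u-\theta\zeta)=\|x_1u-\theta\zeta\|-x_1 .$$
This function is positively homogeneous, and it is nonincreasing in $x_1$ by the triangle inequality. It is convex in $\theta$ and minimal at $\theta=0$, because $\|x_1u-\theta\zeta\|\ge|x_1|$. Hence it is nondecreasing in $\theta\ge0$. Since $a-\langle j,\eta\rangle\ge a/2$, we obtain
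$$n(a,2)=2n(a/2,1)\ge2n(a-\langle j,\eta\rangle,1)=2N(au-\eta)\ge Mm .$$
In particular $\zeta\ne0$. The element $\xi:=\delta\zeta/\|\zeta\|$ satisfies (3.8), and (3.9) holds because $\delta/\|\zeta\|\ge4$.

*Step 2: the problem.* Let $X=\mathbb R^2$ with the $\ell^r$ norm, $x^\dagger=0$, $y=0$, $y^\delta=\xi$, and
$$Ax:=x_1u+\frac{x_2}{b}\,\xi,\qquad R(x):=|T-x_1|+H(x_1)+|x_2|^r .$$
Here $H(x_1):=|x_1|^r$ for $x_1\le b$, and for $x_1\ge b$ the function $H$ is continued by its tangent $\sigma x_1-(r-1)m$. Thus $H$ is convex, and

$$\sigma x_1-(r-1)m\le H(x_1)\le|x_1|^r\quad(x_1\in\mathbb R),\qquad H(x_1)\le\sigma x_1\quad(x_1\ge0). \tag{3.10}$$

Condition (2.1) holds with $w=-j$ and $v=(-1,0)$, and
$$D_R(x,0)=2(x_1-T)_++H(x_1)+|x_2|^r .$$
Assumption (H4) holds with equality, (H5) holds with $z_\kappa=(\kappa,0)$, and (H3) follows from coercivity and lower semi-continuity. This proves (i).

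For $0\le\tau\le T$, the point $x^\tau:=(\tau,b)$ has residual norm $\tau$, and

$$R(x^\tau)=T-\tau+H(\tau)+m . \tag{3.11}$$

*Step 3: the lower bound.* Suppose that a minimizer $x$ for some $\alpha>0$ satisfies $D_R(x,0)\le2^{-r}m$. Then $|x_1|\le b$ and $|x_2|\le b/2$. Its residual norm is
$$t=\|x_1u-\theta\xi\|,\qquad\theta=1-x_2/b\in[\tfrac12,\tfrac32].$$
We have $t\ge|x_1|$, $t\ge\delta/2-|x_1|$, and $t\le b+\frac32\delta$. Hence $\delta/4\le t\le2b\le T$.

By (3.10), (3.11), and $x_1\le t$,
$$R(x)\ge T-(1-\sigma)t-(r-1)m,\qquad R(x^\tau)\le T-(1-\sigma)\tau+m .$$
The inequality $\mathcal T_\alpha^\delta(x)\le\mathcal T_\alpha^\delta(x^\tau)$ therefore implies
$$f(\tau)\ge f(t)+\alpha(1-\sigma)\Big(\tau-t-\frac{rm}{1-\sigma}\Big)\qquad\text{for all }\tau\in[0,T].$$
Consequently $\gamma_f(t)\le2rm$.

Comparison with $x^t$ gives $T-x_1\le R(x)\le R(x^t)\le T-t+t^r+m$, so
$$t-x_1\le(2^r+1)m<Mm .$$
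If $a$ was defined in Step 1, then (3.9) forces $x_1>a$. Hence $a<t\le2b$ and $\nu(t)<Mm$. If $a$ was not defined, $\nu(t)<Mm$ holds as well. Altogether,
$$\Theta(\delta/8)\le\gamma_f(t)+t^r+\nu(t)\le(2r+2^r+M)m<\Theta(\delta/8).$$
This contradiction shows that $D_R(x,0)>2^{-r}m$ for every minimizer, which is (ii). ∎

To combine the two theorems, let $\mathcal P$ be the class of all problems with data space $Y$ that satisfy (H1) and (H3)–(H5) with
$$\omega=\beta=c_0=1,\qquad\bar\kappa=T,\qquad\rho_F=2T,\qquad R(x^\dagger)\le T .$$
Define the best possible worst case error by
$$\mathcal E(\delta):=\sup_{\mathcal P}\ \sup_{\|y^\delta-y\|\le\delta}\ \inf D_R(x_\alpha^\delta,x^\dagger),$$
where the infimum runs over all $\alpha>0$ and all corresponding minimizers.

**Corollary 3.4.** *Let $\dim Y\ge2$ and let $f$ satisfy (H2). If (H6)(a) or (H6)(b) holds, then for small $\delta$*

$$c\,\Theta(\delta/8)\le\mathcal E(\delta)\le C\,\Theta(4\delta). \tag{3.12}$$

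*For all other $f$ the lower bound remains true. The upper bound then holds with $\Theta$ formed on $[0,T']$, for any $T'\in(T,2T)$ with $f(T')<\infty$.*

*Proof.* The problems of Theorem 3.3 belong to $\mathcal P$, and the constants of Theorem 3.2 are uniform on $\mathcal P$. For the last statement, note that (H6)(c) holds uniformly on $\mathcal P$ when $T$ is replaced by $T'$. ∎

## 4. Discussion

### 4.1. Interpretation of the rate function

If $f$ is convex on $[0,T]$, then $\gamma_f=0$ on $(0,T)$, as one sees by taking a subgradient for $\lambda$.

If $f$ is convex only on some interval $[0,t_1]$ and $f(t)=o(t)$, then still $\gamma_f(t)=0$ for small $t$. Indeed, the subgradients satisfy $\lambda\le f(2t)/t\to0$, so $f(t)+\lambda T\le f(t_1)$ for small $t$, and (2.5) extends from $[0,t_1]$ to $[0,T]$. Under (H1), (H3)–(H5), and $s$-smoothness of $Y$, the rate (1.3) therefore holds for nonconvex residual functions such as $\log(1+t^2)$, $1-e^{-t^2}$, and $\min\{t^2,1\}$.

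Whenever $\gamma_f$ vanishes near zero and $Y$ is uniformly smooth, we have $\Theta(\delta)=o(\delta)$. To see this, insert $t=K\delta$ in (1.4) with arbitrarily large $K$. No power type is needed.

The lower bound shows that conditions of this kind on $Y$ and $f$ cannot be avoided.

**Corollary 4.1.** *Let $\dim Y\ge2$, let $f$ satisfy (H2), and let $1<s\le2$.*

*(i) If $\mathcal E(\delta)=o(\delta)$, then $Y$ is uniformly smooth.*

*(ii) If $\mathcal E(\delta)=\mathcal O(\delta^{rs/(r+s-1)})$, then $Y$ is $s$-smooth.*

*(iii) Let $\rho_Y(\sigma)$ be bounded above and below by positive multiples of $\sigma^s$ on $(0,1]$, and let (H6)(a) or (H6)(b) hold. Then $\mathcal E(\delta)=\mathcal O(\delta^{rs/(r+s-1)})$ if and only if there is $K\ge1$ such that, for every small $h>0$, some $t\in[h/K,Kh]$ satisfies $\gamma_f(t)\le Kh^r$.*

*Proof.* If $Y$ is not uniformly smooth, convexity gives $\rho_Y(\sigma)\ge c'\sigma$ with some $c'>0$. Then $\Theta(\delta)\ge c'\delta$, which proves (i).

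Put $h=\delta^{s/(r+s-1)}$, so that $h^r=\delta^sh^{1-s}$. If $\mathcal E(\delta)=\mathcal O(h^r)$, the lower bound in (3.12) yields $K\ge1$ and, for every small $\delta$, some $t\in[\delta,T]$ with
$$\gamma_f(t)+t^r+t\rho_Y(\delta/t)\le Kh^r .$$
Hence $t\le Kh$. By (2.3), $\rho_Y(\sigma)\le(K\sigma)^s$ for $\sigma=\delta/(Kh)$. These values of $\sigma$ fill a right neighbourhood of zero, and (ii) follows.

Under the assumptions of (iii), the bound $t\rho_Y(\delta/t)\le K\delta^sh^{1-s}$ also bounds $t/h$ from below. This proves necessity, after enlarging $K$. Sufficiency follows by inserting the given $t$ into the upper bound in (3.12). ∎

The problem in Theorem 3.3 depends on $\delta$, so that theorem concerns estimates that are uniform on a class. In sequence spaces, the exponent in (1.3) is already sharp for a single ill-posed problem.

**Proposition 4.2.** *Let $1<s\le2$, $X=\ell^r(\mathbb N_0)$, $Y=\ell^s(\mathbb N_0)$, and*
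$$(Ax)_n=2^{-n}x_n,\qquad R(x)=|T-x_0|+\|x\|^r,\qquad x^\dagger=0 .$$
*Then the hypotheses of Lemma 2.1 hold. There is $c>0$ such that for every small $\delta$ there are data with $\|y^\delta-y\|=\delta$ for which*
$$D_R(x_\alpha^\delta,x^\dagger)\ge c\,\delta^{\frac{rs}{r+s-1}}$$
*for all $f$ satisfying (H2), all $\alpha>0$, and all minimizers.*

*Proof.* With the unit sequences $e_n$, take $w=-e_0$, $v=-e_0$, $c_r=1$, and $c_F=0$.

Put $c^*:=2^{1-2s}/(s(2^r+1))$. Let $n$ be the largest integer for which $b:=2^n\delta$ satisfies $b^{r+s-1}<c^*\delta^s$. Then $b\sim\delta^{s/(r+s-1)}$, and for small $\delta$ we have $n\ge1$ and $2b\le T$. Let $y^\delta=\delta e_n$.

A minimizer $x$ is supported in $\{0,n\}$, since deleting other nonzero entries decreases $R$ and does not increase the residual. Suppose that $D_R(x,0)\le(b/2)^r$. Then $|x_0|,|x_n|\le b/2$, so the residual norm $t$ satisfies
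$$t\le2b,\qquad t^s-|x_0|^s\ge(\delta/2)^s .$$
The element $te_0+be_n$ has the same residual norm, so its penalty is at least $R(x)$. Hence
$$(2^r+1)b^r\ge t-x_0\ge\frac{t^s-|x_0|^s}{st^{s-1}}\ge\frac{(\delta/2)^s}{s(2b)^{s-1}} .$$
This contradicts the choice of $b$. ∎

### 4.2. Comparison of the parameter choices

Let $Y$ be $s$-smooth and let $f$ be convex on $[0,T]$. In Theorem 3.2(ii) we may take
$$\hat t=t=\delta^{\frac{s}{r+s-1}},\qquad q=1+t^{r-1}.$$
The resulting rule is the same for all such $f$ and uses only $\delta$, $r$, and $s$. It does not adapt to an unknown $r$. Once the threshold $2t$ has been bracketed, an index satisfying (3.4) can be found by bisection. The residual need not depend continuously on $\alpha$, which matters for nonlinear $F$ and for $p=1$.

The rule is a variant of the sequential discrepancy principle [1]. Its threshold is much larger than $\delta$, as in the modified discrepancy principles of Schock [17] and Engl [3] for linear problems in Hilbert spaces.

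For $p=1$, Proposition 4.1 of [16] shows, in a Hilbert space setting and under a spectral condition, that an a priori rule with an enhanced rate must converge to the unknown number $\alpha_0=1/\omega$. Rule (3.4) attains (1.3) without knowledge of this number.

### 4.3. Concave residual functions and the exponents $0<p<1$

Let $f$ be concave but not linear on $[0,T]$. Every affine minorant of $f$ on $[0,T]$ lies below the chord $\tau\mapsto\tau f(T)/T$, and the chord is itself a minorant. Hence
$$\gamma_f(t)=\frac{Tf(t)}{f(T)}-t .$$
Since $f(t)/t\ge2f(T/2)/T>f(T)/T$ for $t\le T/2$, the defect is of the order $f(t)$ on $(0,T/2]$. Together with (2.6), this gives $\Theta(\delta)\sim f(\delta)$. The order does not depend on $T$, so Corollary 3.4 yields
$$\mathcal E(\delta)\sim\delta^p\quad\text{for }f(t)=t^p,\ 0<p<1,\qquad\qquad\mathcal E(\delta)\sim\delta\quad\text{for }f(t)=\log(1+t),$$
for every $Y$ with $\dim Y\ge2$ and every $r>1$.

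For $p<1$ the obstruction also occurs for individual problems, however smooth the solution is.

**Proposition 4.3.** *Let $f(t)=t^p$ with $0<p<1$, let (H1) hold, and let $F=A:X\to Y$ be bounded and linear with non-closed range. Assume that $R$ is finite, that $dR(x^\dagger)=A^\#w$ for some $w\in Y^*$, and that $x^\dagger$ does not minimize $R$. Put $D(h):=D_R(x^\dagger+h,x^\dagger)$, and assume that*

$$\{h:D(h)\le1\}\text{ is bounded},\qquad D(2h)\le KD(h)\quad\text{for all }h\in X, \tag{4.1}$$

*with some $K\ge2$. Let minimizers $x_\alpha^\delta$ be selected by any rule $\alpha=\alpha(\delta,y^\delta)$, and let*
$$e(\delta):=\sup\{D_R(x_\alpha^\delta,x^\dagger):\|y^\delta-y\|\le\delta\}.$$
*Then $\sum_{n\ge n_0}2^{np}e(2^{-n})=\infty$ for every $n_0$. In particular, $e(\delta)=\mathcal O(\delta^{p'})$ fails for every $p'>p$.*

*Proof.* Suppose that one of these sums is finite, and put $\delta_n:=2^{-n}$. Fix $u=Ag_0$ with $\|u\|=1$. Let $x^\dagger+h_n$ be the minimizer selected for the noise level $\delta_n$ and the data $y+\delta_nu$. Denote its parameter by $\alpha_n$, and put
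$$\tau_n:=\|Ah_n-\delta_nu\|,\qquad\varepsilon_n:=\tau_n/\delta_n .$$
Below, $n$ is large. The threshold for $n$ and the constants $\bar\alpha$ and $C$ do not depend on $u$.

We have $D(h_n)\le e(\delta_n)\to0$. By (4.1), $D(h)\le K^{-i}$ implies $D(2^ih)\le1$, so $h_n\to0$ uniformly in $u$. Thus $\tau_n\to0$ and $R(x^\dagger+h_n)\to R(x^\dagger)$, also uniformly. Comparison with a fixed $\bar x$ satisfying $R(\bar x)<R(x^\dagger)$ gives
$$\alpha_n\big(R(x^\dagger+h_n)-R(\bar x)\big)\le(\|A\bar x-y\|+1)^p ,$$
and hence $\alpha_n\le\bar\alpha$.

For every $g\in X$ we have $R(x^\dagger+g)-R(x^\dagger+h_n)\le D(g)+\langle w,A(g-h_n)\rangle$. Minimality therefore yields

$$\tau_n^p\le\|Ag-\delta_nu\|^p+\bar\alpha\Big(D(g)+\|w\|\big(\tau_n+\|Ag-\delta_nu\|\big)\Big). \tag{4.2}$$

We use (4.2) three times. First, $g=0$ gives
$$\tau_n^p\big(1-\bar\alpha\|w\|\tau_n^{1-p}\big)\le(1+\bar\alpha\|w\|)\delta_n^p,$$
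so $\varepsilon_n\le C$.

Second, take $g=\delta_ng_0$. By convexity $D(\delta_ng_0)\le\delta_nD(g_0)$, so
$$\varepsilon_n^p\le C(D(g_0)+1)\delta_n^{1-p}.$$
Thus $\varepsilon_n\to0$ for each fixed $u$.

Third, take $g=2h_{n+1}$. Then $\|Ag-\delta_nu\|=\varepsilon_{n+1}\delta_n$ and $D(g)\le Ke(\delta_{n+1})$, so
$$\varepsilon_n^p\le\varepsilon_{n+1}^p+C\big(\delta_{n+1}^{-p}e(\delta_{n+1})+\delta_n^{1-p}\big).$$

Summing this inequality and using $\varepsilon_i\to0$, we obtain
$$\varepsilon_n^p\le C\sum_{i\ge n}\big(\delta_{i+1}^{-p}e(\delta_{i+1})+\delta_i^{1-p}\big).$$
The right-hand side does not depend on $u$ and tends to zero. Fix a large $n$ for which it is at most $2^{-p}$. Then $g=h_n/\delta_n$ satisfies $\|Ag-u\|\le\frac12$ and $\|g\|\le L$, with $L$ independent of $u$.

The remainder $u-Ag$ again lies in $\mathcal R(A)$. Rescaling and repeating the construction, we find for every unit vector in $\mathcal R(A)$ a preimage of norm at most $2L$. Hence $\mathcal R(A)$ is closed, a contradiction. ∎

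Condition (4.1) holds for $R(x)=\|x-x^*\|^2$ in Hilbert spaces. It also holds for $R(x)=\|x-x^*\|^q$ in $L^q$, $1<q<\infty$, because the Bregman distance of $|\cdot|^q$ between $a+h$ and $a$ is bounded above and below by multiples of $(|a|+|h|)^{q-2}h^2$.

Both parts of the question in [16, Section 4.1] therefore have a negative answer. For $0<p<1$, global minimizers of (1.2) do not in general attain $\mathcal O(\delta)$ under the weak source condition, nor the rate (1.3) under the strong one. The range $p\ge1$ in [16, Theorem 3.3] is the largest possible.

## References

[1] S. W. Anzengruber, B. Hofmann, and P. Mathé, Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces, *Appl. Anal.*, 93:1382–1400, 2014.

[2] M. Burger and S. Osher, Convergence rates of convex variational regularization, *Inverse Problems*, 20:1411–1421, 2004.

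[3] H. W. Engl, Discrepancy principles for Tikhonov regularization of ill-posed problems leading to optimal convergence rates, *J. Optim. Theory Appl.*, 52:209–215, 1987.

[4] J. Flemming, A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations, arXiv:1712.01499, 2017.

[5] J. Geissler and B. Hofmann, A new approach to source conditions in regularization with general residual term, arXiv:0906.3438, 2009.

[6] M. Grasmair, Variational inequalities and improved convergence rates for Tikhonov regularisation on Banach spaces, arXiv:1107.2471, 2011.

[7] T. Hein, On Tikhonov regularization in Banach spaces – optimal convergence rates, *Appl. Anal.*, 88:653–667, 2009.

[8] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, *Inverse Problems*, 23:987–1010, 2007.

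[9] K. Ito and B. Jin, A new approach to nonlinear constrained Tikhonov regularization, arXiv:1109.0654, 2011.

[10] S. Kindermann, Convex Tikhonov regularization in Banach spaces: new results on convergence rates, *J. Inverse Ill-Posed Probl.*, 24:341–350, 2016.

[11] J. Köhler and U. Tautenhahn, Error bounds for regularized solutions of nonlinear ill-posed problems, *J. Inverse Ill-Posed Probl.*, 3:47–74, 1995.

[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

[13] D.-E. Mirciu and E. Resmerita, Higher order error estimates for regularization of inverse problems under non-additive noise, arXiv:2411.19736, 2024.

[14] A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM J. Numer. Anal.*, 34:517–527, 1997.

[15] A. Neubauer, On enhanced convergence rates for Tikhonov regularization of nonlinear ill-posed problems in Banach spaces, *Inverse Problems*, 25:065009, 2009.

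[16] A. Neubauer, T. Hein, B. Hofmann, S. Kindermann, and U. Tautenhahn, Improved and extended results for enhanced convergence rates of Tikhonov regularization in Banach spaces, *Appl. Anal.*, 89:1729–1743, 2010.

[17] E. Schock, On the asymptotic order of accuracy of Tikhonov regularization, *J. Optim. Theory Appl.*, 44:95–104, 1984.

[18] B. Sprung and T. Hohage, Higher order convergence rates for Bregman iterated variational regularization of inverse problems, arXiv:1710.09244, 2017.
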